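# Lower Bounds for the Uniform Deviation of Arbitrary Empirical Measures

Claude

*Autonomous unpublished manuscript*

Let a probability measure $\mu$ on $R^d$ be estimated from $n$ independent observations by a probability measure $\hat\mu_n$, and let $\mathcal A$ be a nontrivial, pointwise separable Vapnik–Chervonenkis class. We ask how far the worst case of $P\{\sup_{\mathcal A}|\hat\mu_n(A)-\mu(A)|>\varepsilon\}$ can be reduced below its value for the classical empirical measure. For fixed $\varepsilon<1/2$ we characterize the classes for which the classical exponent is optimal. Rectangles and spheres are such classes; for $\varepsilon\le 2/5$, orthants and halfspaces are not. For unions of $k$ intervals on the line, the best possible gain is exactly one observation, for every $n$ and $\varepsilon$. For $n^{-1/2}\le\varepsilon\le n^{-1/4}(\log n)^{-13}$, no estimate, additive or not, gains more than a factor $1+o(1)$, and the power $1/4$ is sharp.

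*Key words and phrases:* empirical measure, minimax lower bound, large deviations, moderate deviations.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with law $\mu$. The classical empirical measure $\mu_n$ gives mass $1/n$ to each of them. For a class $\mathcal A$ of Borel sets, write

$$\|\alpha-\beta\|=\sup_{A\in\mathcal A}|\alpha(A)-\beta(A)|,\qquad T_n=T_n(\varepsilon)=\sup_\mu P\{\|\mu_n-\mu\|>\varepsilon\}.$$

Let $s(\mathcal A,n)$ be the largest number of traces of $\mathcal A$ on $n$ points. Hoeffding [12] bounded $T_n$ for a single set, and Vapnik and Chervonenkis [20] did so for general classes. The following result has the exponent of the first and the generality of the second.

**THEOREM** (Devroye [7]).
$$T_n\le 4e^{4\varepsilon+4\varepsilon^2}s(\mathcal A,n^2)\,e^{-2n\varepsilon^2}.\tag{1.1}$$

For classes with polynomial $s(\mathcal A,n)$, Alexander [1] and Talagrand [19] reduced the factor before the exponential to a power of $n\varepsilon^2$. For half-lines, Massart [14] reduced it to 2. All these improvements concern $\mu_n$. We ask what can be gained by replacing $\mu_n$ itself.

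Call any probability measure $\hat\mu_n$ on $R^d$ computed from the sample an *empirical measure*. It may depend on $\mathcal A$, $n$ and $\varepsilon$. Put

$$R_n=R_n(\varepsilon)=\inf_{\hat\mu_n}\sup_\mu P\{\|\hat\mu_n-\mu\|>\varepsilon\}.$$

Let $S_n$ be the same infimum over all real-valued estimates $\hat\mu_n(A)$, additive in $A$ or not. Thus $S_n\le R_n\le T_n$.

When $\varepsilon$ is of order $n^{-1/2}$, the asymptotic minimax property of $\mu_n$ is classical (Dvoretzky, Kiefer and Wolfowitz [8]; Kiefer and Wolfowitz [13]; Millar [15]). These theorems say nothing about $R_n/T_n$ when $n\varepsilon^2\to\infty$, which is where (1.1) is useful. Ermakov [9] gives sharp moderate deviation lower bounds in parametric models, and Puhalskii and Spokoiny [18] give a general theory of minimax exponents. At a fixed $n$, the best invariant estimate of a continuous distribution function under Kolmogorov loss was found by Friedman, Gelman and Phadia [10] and proved minimax by Yu and Phadia [21].

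Our standing assumptions are:

(i) $\mathcal A$ contains a set other than $\emptyset$ and $R^d$;

(ii) $s(\mathcal A,n)$ is bounded by a polynomial in $n$;

(iii) every set in $\mathcal A$ is the pointwise limit of a sequence from one countable subclass.

They hold in all the examples below. Estimates are nonrandomized, and they and their deviations are universally measurable.

Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For $0<\varepsilon<1/2$, define

$$I(\varepsilon)=\min_{\varepsilon<q\le1}\mathrm{kl}(q,q-\varepsilon),\qquad J(\varepsilon)=\mathrm{kl}(\tfrac12,\tfrac12-\varepsilon)=-\tfrac12\log(1-4\varepsilon^2).$$

The function being minimized is strictly convex, and its minimum is attained at a single point $q_\varepsilon\in(\varepsilon,1)$. Comparing power series gives

$$I(\varepsilon)\le \mathrm{kl}(\tfrac12+\varepsilon,\tfrac12)\le J(\varepsilon)-\tfrac83\varepsilon^4.\tag{1.2}$$

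Let $\mathcal A^\pm$ consist of the sets of $\mathcal A$ and their complements. The *value* of a nonempty family $\mathcal F\subseteq\mathcal A^\pm$ is

$$v(\mathcal F)=\inf_\nu\sup_{A\in\mathcal F}\nu(A),$$

where $\nu$ runs over probability measures. For a finite family covering $R^d$, this is the reciprocal of its fractional covering number. Let $Q(\mathcal A)$ be the closure of the set of all values. We prove three theorems.

**THEOREM 1.** *Fix $0<\varepsilon<1/2$. Then $-n^{-1}\log T_n\to I(\varepsilon)$. If $q_\varepsilon\in Q(\mathcal A)$, then*
$$-n^{-1}\log R_n\to I(\varepsilon).$$
*If $q_\varepsilon\notin Q(\mathcal A)$, then $\liminf(-n^{-1}\log R_n)>I(\varepsilon)$.*

The limit for $T_n$ is standard and is included for comparison. The five examples listed in [7] fall into two groups.

**COROLLARY.** (a) *For rectangles (infinite endpoints allowed) and for solid spheres (open or closed) in $R^d$, we have $Q(\mathcal A)=[0,1]$. Hence no empirical measure improves the exponent of $\mu_n$ at any $\varepsilon<1/2$.*

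(b) *Let $\varepsilon\le2/5$. For a single set, for the orthants $\prod_i(-\infty,a_i]$, and for halfspaces,*
$$R_n\le4e^{14}s(\mathcal A,n^2)(1-4\varepsilon^2)^{n/2},\tag{1.3}$$
*and $-n^{-1}\log R_n\to J(\varepsilon)>I(\varepsilon)$.*

On the line the problem has an exact solution.

**THEOREM 2.** *Let $\mathcal A$ be the class of unions of at most $k$ intervals of $R^1$, $k\ge1$. For all $n\ge1$ and $\varepsilon>0$,*
$$R_n(\varepsilon)=T_{n+1}(\varepsilon).\tag{1.4}$$
*For any fixed point $x_0$, the measure $(n\mu_n+\delta_{x_0})/(n+1)$ attains $R_n(\varepsilon)$ for all $k$ and $\varepsilon$ simultaneously.*

The last theorem locates the scale at which improvement first becomes possible.

**THEOREM 3.** *There is a constant $C$, depending only on $\mathcal A$, such that the following hold for $n\ge C$.*

(a) *If $n^{-1/2}\le\varepsilon\le n^{-1/4}(\log n)^{-13}$, then $S_n\ge(1-C/\log n)\,T_n$.*

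(b) *If $0<\varepsilon\le2/5$, then $S_n\le n^Ce^{-8n\varepsilon^4/3}\,T_n$.*

*Note.* In the range of (a), any distribution-free bound for any estimate also holds for $\mu_n$, with the same exponent, polynomial factor and asymptotic constant. The proof does not require the order of $T_n$ to be known.

## 2. PROOF OF THEOREM 1

We begin with the argument of [7], keeping the relative entropy in the exponent.

**LEMMA 1.** *Outside an event of probability at most $4s(\mathcal A,n^2)e^{-nr}$, every $A\in\mathcal A^\pm$ admits a $p\in[0,1]$ with*
$$|p-\mu(A)|\le2/n,\qquad \mathrm{kl}(\mu_n(A),p)\le r.$$

*Proof.* The property passes to complements and pointwise limits, so consider the countable subclass in (iii). Suppose it fails, and let $A$ be the first set for which it does. Extend the sample to size $n^2$. By Chebyshev's inequality, $|\mu_{n^2}(A)-\mu(A)|\le2/n$ with conditional probability at least $1/2$. In that case $\mathrm{kl}(\mu_n(A),\mu_{n^2}(A))>r$.

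Given the unordered extended sample, there are at most $s(\mathcal A,n^2)$ traces. Each satisfies the last inequality with probability at most $2e^{-nr}$, by the Chernoff bound for sampling without replacement [12, Theorems 1 and 4]. ∎

Write $I=I(\varepsilon)$. As $\eta\downarrow0$, the compact sets $\Lambda_\eta=\{(q,p):\mathrm{kl}(q,p)\le I+\eta\}$ decrease to $\Lambda_0$. Moreover,

$$q-p\le\varepsilon\ \text{ on }\Lambda_0,\ \text{ with equality only at }(q_\varepsilon,q_\varepsilon-\varepsilon).\tag{2.1}$$

Lemma 1 with $r<I$ therefore gives $\liminf(-n^{-1}\log T_n)\ge I$. The opposite bound follows from Cramér's theorem for one set of measure slightly below $q_\varepsilon-\varepsilon$.

**The lower bound.** We show that every value $q=v(\mathcal F)\in(\varepsilon,1)$ satisfies

$$\limsup(-n^{-1}\log R_n)\le\mathrm{kl}(q,q-\varepsilon).\tag{2.2}$$

By continuity, this settles the case $q_\varepsilon\in Q(\mathcal A)$.

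Fix a small $\delta>0$. Choose $\nu$ with $\sup_{\mathcal F}\nu(A)\le q+\delta^2$. By (1.1), we may take $\nu$ to have finite support. For any probability measure $\alpha$, the mixture $(1-\delta)\nu+\delta\alpha$ gives mass at least $q-\delta^2$ to some $A\in\mathcal F$. For this set,

$$\alpha(A)\ge q-2\delta,\qquad|\nu(A)-q|\le2\delta.$$

Apply this to $\alpha=\hat\mu_n$, with the sample drawn from $\nu$. Let $m$ be the number of subsets of the support of $\nu$. There is such a subset $B$, with $|\nu(B)-q|\le2\delta$, for which the event

$$E=\{\hat\mu_n(A)\ge q-2\delta\text{ for some }A\in\mathcal F\text{ with trace }B\}$$

has $P_\nu(E)\ge1/m$. Put $p=q-\varepsilon-3\delta$ and $\mu=p\,\nu(\cdot\mid B)+(1-p)\,\nu(\cdot\mid B^c)$. On $E$ we have $\|\hat\mu_n-\mu\|>\varepsilon$.

Under $P_\nu$, the law of large numbers gives $n^{-1}\log(dP_\mu/dP_\nu)\to-\mathrm{kl}(\nu(B),p)$ in probability. There are only finitely many $B$. So for all large $n$, whatever the estimate,

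$$P_\mu(E)\ge\frac1{2m}\exp\{-n\,\mathrm{kl}(\nu(B),p)-n\delta\}.$$

Letting $n\to\infty$ and then $\delta\to0$ proves (2.2).

**The improvement.** Suppose $[q_\varepsilon-2\delta,q_\varepsilon+2\delta]$ misses $Q(\mathcal A)$. Given the sample, let

$$\mathcal F=\{A\in\mathcal A^\pm:|\mu_n(A)-q_\varepsilon|<\delta\}.$$

If $\mathcal F$ is nonempty, the measure $\mu_n$ shows that $v(\mathcal F)\le q_\varepsilon+\delta$. The gap in $Q(\mathcal A)$ then forces $v(\mathcal F)<q_\varepsilon-2\delta$. In either case, some probability measure $\omega$ satisfies $\omega(A)\le q_\varepsilon-2\delta$ for all $A\in\mathcal F$.

By (1.1), we can take $\omega$ uniform on a finite list of points. By (iii), the admissible pairs of sample and list form a Borel set. The Jankov–von Neumann selection theorem thus gives a universally measurable choice of $\omega$.

Let $\hat\mu_n=(1-\gamma)\mu_n+\gamma\omega$. Define $\psi(q)=-\delta$ if $|q-q_\varepsilon|<\delta$, and $\psi(q)=1$ otherwise. Then

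$$\hat\mu_n(A)\le\mu_n(A)+\gamma\psi(\mu_n(A)),\qquad A\in\mathcal A^\pm.$$

By (2.1), for small $\gamma>0$ the upper semicontinuous function $q+\gamma\psi(q)-p$ has maximum less than $\varepsilon$ on $\Lambda_0$. By compactness the same is true on $\Lambda_\eta$ for some $\eta>0$. Since $\|\hat\mu_n-\mu\|=\sup_{\mathcal A^\pm}(\hat\mu_n(A)-\mu(A))$, Lemma 1 gives

$$R_n\le4s(\mathcal A,n^2)e^{-n(I+\eta)}$$

for large $n$. This proves Theorem 1. ∎

*Proof of the Corollary.* (a) Identify $R^d$ with a punctured $d$-dimensional spherical surface by stereographic projection. A closed cap whose boundary avoids the pole corresponds to a solid sphere or to the complement of one. Let $\mathcal F$ consist of all such caps of normalized area $q\in(0,1)$.

The area measure shows that $v(\mathcal F)\le q$. A uniformly rotated cap has expected mass $q$ under every probability measure, so $v(\mathcal F)\ge q$. The case $d=1$ covers intervals. The slabs $B\times R^{d-1}$, with $B$ an interval, then cover rectangles.

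(b) Define $b$, $\gamma\in(0,1)$ and $g$ by

$$b=\frac{4\varepsilon}{1-4\varepsilon^2}\le\frac{40}9,\qquad1-\gamma=\frac1b\log\frac{1+2\varepsilon}{1-2\varepsilon},\qquad g(q)=(1-\gamma)q+\frac\gamma2 .$$

The convex function $\mathrm{kl}$ lies above its tangent plane at $(\frac12,\frac12-\varepsilon)$, that is,

$$\mathrm{kl}(q,p)\ge J(\varepsilon)+b\,(g(q)-p-\varepsilon).$$

Apply Lemma 1 with $r=J(\varepsilon)-14/n$. Outside the exceptional event,

$$g(\mu_n(A))-\mu(A)\le\varepsilon-1/n,\qquad A\in\mathcal A^\pm.\tag{2.3}$$

For each class in (b), we can choose a probability measure $\omega$ such that $\omega(A)\le\frac12+\frac1n$ whenever $A\in\mathcal A^\pm$ and $\mu_n(A)<1$:

1. For a single set, put mass $1/2$ inside it and $1/2$ outside.
2. For orthants, put mass $1/2$ at the coordinatewise minimum of the sample and $1/2$ at its coordinatewise maximum.
3. For halfspaces, take the uniform measure on $\{|x|=\rho_n(1+\max_i|X_i|)\}$, with $\rho_n$ large enough.

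Let $\hat\mu_n=(1-\gamma)\mu_n+\gamma\omega$. If $\mu_n(A)<1$, then $\hat\mu_n(A)-\mu(A)\le\varepsilon$ by (2.3). If $\mu_n(A)=1$, Lemma 1 gives $\mu(A)\ge e^{-r}-2/n\ge1-\varepsilon$, because $e^{-J(\varepsilon)}\ge1-\varepsilon\ge3/5$. This proves (1.3).

The matching lower bound is (2.2) for $\mathcal F=\{A,A^c\}$, whose value is $1/2$. This special case is Chernoff's two-point bound [4]. ∎

## 3. PROOF OF THEOREM 2

Let $\lambda$ be Lebesgue measure on the circle $R/Z$. For a probability measure $\alpha$ on the circle, let $D(\alpha)$ be the supremum of $\alpha(B)-\lambda(B)$ over unions $B$ of at most $k$ arcs. This family is closed under complements, so inserting absolute values changes nothing. One of $B$ and $B^c$ avoids $0$, and that one is a union of at most $k$ intervals of $(0,1)$.

Let $\lambda_m$ be the classical empirical measure of $m$ independent uniform points. The quantile transformation gives

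$$T_m(\varepsilon)=P\{D(\lambda_m)>\varepsilon\}.\tag{3.1}$$

By rotation invariance, the law of $D(\lambda_m)$ is unchanged if one of the $m$ points is held fixed.

**The upper bound.** Let $F$ be the distribution function of $\mu$, and put $u_0=F(x_0)$. On $(0,1)\cup\{u_0\}$, define $h(u)=F^{-1}(u)$ for $u\ne u_0$ and $h(u_0)=x_0$. This map is nondecreasing and carries $\lambda$ to $\mu$.

Take $X_i=h(U_i)$ with $U_i$ independent and uniform. Then $h$ carries the uniform measure on $u_0,U_1,\dots,U_n$ to $(n\mu_n+\delta_{x_0})/(n+1)$. Preimages of intervals are intervals, so the error probability of this estimate is at most $T_{n+1}(\varepsilon)$.

**Equal weights are best.** Let $0=U_{(0)}<U_{(1)}<\dots<U_{(n)}$ be the ordered uniform points together with $0$. For a probability vector $w=(w_0,\dots,w_n)$, let $\lambda^w=\sum_jw_j\delta_{U_{(j)}}$. We claim that

$$P\{D(\lambda^w)>y\}\ge T_{n+1}(y)\qquad\text{for all }w\text{ and all }y>0.\tag{3.2}$$

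The circular spacings $\Delta=(\Delta_0,\dots,\Delta_n)$ are uniformly distributed on a simplex. Shrinking an arc to the first and last of the points $U_{(j)}$ it contains does not decrease its excess mass. Hence $D(\lambda^w)$ is the largest sum over a union of at most $k$ blocks in the cyclic list

$$w_0,\,-\Delta_0,\,w_1,\,-\Delta_1,\,\dots,\,w_n,\,-\Delta_n.$$

It is therefore convex in $(w,\Delta)$ and invariant under simultaneous cyclic shifts.

Marginals of log-concave functions are log-concave (Prékopa [17]). So $w\mapsto P\{D(\lambda^w)\le y\}$ is log-concave and invariant under cyclic shifts. The uniform vector is the average of the shifts of any $w$, and thus maximizes this function. Now (3.2) follows from (3.1).

**Reduction to fixed weights.** We find a distribution on which an arbitrary estimate acts almost as a function of the ranks. Reductions to invariant estimates occur in [21], and Ramsey's theorem is used for a similar purpose by Alon, Livni, Malliaris and Moran [2].

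Let $\hat F(y;x_1,\dots,x_n)$ be the distribution function of any empirical measure, and fix $\delta>0$. Colour each set of positive integers $z_0<\dots<z_n$ by the list of numbers

$$\lfloor\hat F(z_{\pi(0)};z_{\pi(1)},\dots,z_{\pi(n)})/\delta\rfloor,$$

where $\pi$ runs over the permutations of $\{0,\dots,n\}$. There are finitely many colours. By Ramsey's theorem, there is an infinite set $H=\{h_1<h_2<\cdots\}$ all of whose $(n+1)$-subsets have the same colour.

For an ordering $\sigma$ of the sample, let $V_j^\sigma$ be the value of $\hat F(h_{2j+1})$ when the sample is $h_2,h_4,\dots,h_{2n}$ in that order. Since $\hat F$ is a distribution function,

$$0\le V_0^\sigma\le\dots\le V_n^\sigma\le1.$$

Consider any sample of distinct points of $H$ with ordering $\sigma$, and any further point $y\in H$ with exactly $j$ sample points below it. Then

$$|\hat F(y)-V_j^\sigma|\le\delta.\tag{3.3}$$

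Define a probability vector $w^\sigma$ by $w_j^\sigma=V_j^\sigma-V_{j-1}^\sigma$ for $j\ge1$, and $w_0^\sigma=V_0^\sigma+1-V_n^\sigma$.

Let $\mu$ be uniform on $h_1,\dots,h_M$, and take $X_i=h_{r_i}$ with $r_i=\lceil MU_i\rceil$. Except with probability $O(n^2/M)$, the numbers $0,r_1,\dots,r_n,M+1$ differ pairwise by at least 2. Assume that they do.

For $u\in(0,1)$ different from all $U_i$, put $r(u)=\lceil Mu\rceil$, unless this equals some $r_i$. In that case put $r(u)=r_i\pm1$ according to the sign of $u-U_i$. The function $r$ is nondecreasing, and $|r(u)/M-u|\le2/M$. Also $h_{r(u)}$ is not a sample point, and it has as many $X_i$ below it as $u$ has $U_i$ below it.

The supremum defining $D(\lambda^{w^\sigma})$ is approached, in absolute value, by unions of at most $k$ disjoint intervals $(u,u']$ with such endpoints. Replace each by $(h_{r(u)},h_{r(u')}]$. By (3.3),

$$\|\hat\mu_n-\mu\|\ge D(\lambda^{w^\sigma})-2k\delta-4k/M.$$

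The ordering $\sigma$ of the $U_i$ is independent of their order statistics. So (3.2) gives

$$P\{\|\hat\mu_n-\mu\|>\varepsilon\}\ge T_{n+1}(\varepsilon+2k\delta+4k/M)-O(n^2/M).$$

By (3.1), $T_{n+1}$ is right continuous. Letting $M\to\infty$ and $\delta\to0$ proves (1.4). ∎

## 4. PROOF OF THEOREM 3

Below, $C$ denotes constants that depend only on $\mathcal A$, and $n$ is large. One binomial term for a set of measure $1/2$ gives, for $\varepsilon\le2/5$,

$$T_n\ge(Cn)^{-1}\exp\{-n\,\mathrm{kl}(\tfrac12+\varepsilon,\tfrac12)\}.\tag{4.1}$$

The proof of (2.3) applies to every class. Since $g(1-q)=1-g(q)$, the estimate $g(\mu_n(A))$ shows that $S_n$ is at most the right side of (1.3). Together with (1.2) and (4.1), this proves (b).

For (a), we bound a Bayes risk from below, as in [8]. All approximations must now have small relative error, so additive bounds for Gaussian approximation such as [6] do not suffice. Put

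$$\ell=\log n,\qquad t=\sqrt n\,\varepsilon\ge1,\qquad\delta=n^{1/4}\varepsilon\le\ell^{-13},\qquad a=\frac1{t\ell^2}.$$

Then $t^2/\sqrt n=\delta^2$ and $\varepsilon=\delta^2/t$. Write $x\preceq y$ if

$$x\le(1+C/\ell)\,y+Cn^{-2}e^{-2t^2}.$$

By (4.1), $T_n\ge(Cn)^{-1}e^{-2t^2}$. It is therefore enough to prove $T_n\preceq S_n$.

**Reduction to finitely many sets.** Take a measure that nearly attains $T_n$. Draw $n^3$ points from it, and resample $n$ of them with replacement. With probability at least $1-1/n$ no index is repeated, and given this the resample is an independent sample from the original measure. By (1.1), the uniform deviation of the $n^3$ points exceeds $1/n$ with probability at most $n^Ce^{-2n}$. Hence some $\mu$ with at most $n^3$ atoms satisfies

$$T_n\preceq P\{\|\mu_n-\mu\|>\varepsilon-1/n\}.$$

Choose one set of $\mathcal A$ for each complementary pair of traces on the support of $\mu$, and add its complement. This gives at most $n^C$ sets.

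For a set of measure $p$, Chernoff's bound shows that an upward deviation $\varepsilon'=\varepsilon-1/n$ has probability at most $\exp\{-n\varepsilon'^2/(2\bar v)\}$. Here $\bar v$ is the maximum of $y(1-y)$ on $[p,p+\varepsilon']$. At a total cost of $n^{-2}e^{-2t^2}$, we may therefore discard all sets except those with

$$|\mu(A)-\tfrac12|\le C\sqrt\ell/t,\qquad\mu(A)(1-\mu(A))\ge1/(C\ell).\tag{4.2}$$

The remaining family $\mathcal C$ is closed under complements, and

$$T_n\preceq P\{\max_{\mathcal C}\sqrt n(\mu_n(A)-\mu(A))>t-a\}.\tag{4.3}$$

**Two lemmas.** Call $A,B\in\mathcal C$ *near* if $\mu(A\triangle B)\le\ell^3/t^2$, and *far* otherwise. Call a centered random vector $\xi=(\xi_A)$, indexed by a subfamily of $\mathcal C$, *regular* if:

1. $Ee^{|\xi_A|/4}\le C$ for all $A$.
2. $|E\xi_A\xi_B\xi_{B'}|\le C\ell^2/t$ for near $A,B$ and all $B'$.
3. $E(\xi_A+\xi_B)^2$ is at most $1+t^{-2}$ for all $A,B$, and at most $1-\ell^3/(4t^2)$ for far $A,B$.

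**LEMMA 2.** *Let $\xi,\xi'$ be regular, with covariances differing by at most $C\delta\ell^2/t^2$ on near pairs. Let $W,W'$ be $n^{-1/2}$ times the sums of $n$ independent copies of $\xi,\xi'$. If all $c_A\ge t-2\ell^2/t$, then*
$$P\{\max(W_A-c_A)>a\}\preceq P\{\max(W'_A-c_A)>-a\}.$$

*Proof.* We use Lindeberg's replacement method with a smoothed maximum; compare [5]. Put

$$\beta=t\ell^5,\qquad p_A(w)=\frac{e^{\beta(w_A-c_A)}}{1+\sum_Be^{\beta(w_B-c_B)}},\qquad f=\sum_Ap_A\le1.$$

For $r\le4$, differentiation shows that $|\partial_{A_1}\cdots\partial_{A_r}f|$ is at most $C\beta^r$ times the product of the $p_A$ over the distinct indices. So the derivatives of order $r$ have absolute sum at most $C\beta^rf$. Also $f(w+h)\le e^{\beta|h|_\infty}f(w)$.

Let $Y$ be $n^{-1/2}$ times a sum of at most $n$ independent vectors, each distributed as $\xi$ or $\xi'$. Every set is near itself, so property 2 gives $|E(\xi_A+\xi_B)^3|\le C\ell^2/t$ for all $A,B$. Expand the moment generating function of each summand to third order. The third and fourth order terms contribute at most $C(\ell^2\delta^2+\delta^4)$ in all to the exponent. By property 3,

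$$Ee^{2t(Y_A-c_A+Y_B-c_B)}\le Ce^{-2t^2+8\ell^2}\times\begin{cases}1&\text{always},\\ e^{-\ell^3/2}&\text{for far }A,B.\end{cases}\tag{4.4}$$

Since $p_A(w)\le e^{2t(w_A-c_A)}$, this also bounds $Ep_A(Y)p_B(Y)$.

Replace the summands of $W$ by those of $W'$, one at a time. Let $M$ be the largest expectation of $f$ along this chain. At a given step, let $Y$ be the normalized sum of the other $n-1$ terms, and expand $f$ about $Y$ to third order.

Property 1 and $|\mathcal C|\le n^C$ give $E|\xi|_\infty^4e^{\beta|\xi|_\infty/\sqrt n}\le C\ell^4$, and likewise for $\xi'$. They also give $Ef(Y)\le2M$. The first order terms vanish. The second and third order terms whose first two indices are near, together with the remainder, contribute at most

$$CM\Big(\frac{\beta^2\delta\ell^2}{nt^2}+\frac{\beta^3\ell^2}{n^{3/2}t}+\frac{\beta^4\ell^4}{n^2}\Big)=\frac{CM}n\,(\delta\ell^{12}+\delta^2\ell^{17}+\delta^4\ell^{24})\le\frac{CM}{n\ell}.$$

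By (4.4), the other terms contribute at most $n^Ce^{-2t^2+8\ell^2-\ell^3/2}\le n^{-3}e^{-2t^2}$. Summing over the steps gives $M\le Ef(W')+CM/\ell+n^{-2}e^{-2t^2}$. Thus $Ef(W)\preceq Ef(W')$.

Finally, $\beta a=\ell^3$. If $\max(w_A-c_A)>a$, then $f(w)\ge1-e^{-\ell^3}$. If $\max(w_A-c_A)\le-a$, then

$$f(w)\le e^{1-\ell^3}\sum_Ae^{4t(w_A-c_A)}.$$

At $w=W'$, the right side has expectation at most $n^{-2}e^{-2t^2}$, by (4.4) with $A=B$. ∎

The next lemma is Nazarov's argument [16].

**LEMMA 3.** *Let $G$ be a centered Gaussian vector with standard deviations $s_A\ge s>0$, and let $\Psi(y)=P\{\max G_A>y\}$. For almost all $y>0$,*
$$-\Psi'(y)\le s^{-1}(1+y/s)\Psi(y).$$

*Proof.* Write $G_A=s_A\langle e_A,Z\rangle$, with $Z$ standard normal and $e_A$ unit vectors. In the polyhedron $\{z:\max s_A\langle e_A,z\rangle\le y\}$, let $F_A$ be the set where $A$ is the first index giving equality. Let $\omega_A$ be the standard Gaussian measure of the projection of $F_A$ on $e_A^\perp$. With $\varphi,\Phi$ the normal density and distribution function,

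$$-\Psi'(y)=\sum_As_A^{-1}\varphi(y/s_A)\,\omega_A.$$

The sets $F_A+(0,\infty)e_A$ lie outside the polyhedron. They are disjoint, because nearest points in a convex set are unique. Hence $\sum_A(1-\Phi(y/s_A))\omega_A\le\Psi(y)$. Now use $\varphi(x)\le(1+x)(1-\Phi(x))$ for $x\ge0$. ∎

**The prior.** Draw a measure $\nu$ from the Dirichlet distribution with parameters $\sqrt n\,\mu(\{x\})$, and draw the sample from $\nu$. The weight $\sqrt n$ is that of Hodges and Lehmann [11]. The posterior is Dirichlet with parameters $N\bar\nu(\{x\})$, where

$$N=n+\sqrt n,\qquad\bar\nu=(\sqrt n\,\mu+n\mu_n)/N.$$

Represent $\nu$ by normalized gamma variables, and apply Bernstein's inequality to gamma and binomial variables. With probability at least $1-C/n$,

$$|\bar\nu(E)-\mu(E)|\le C\big(\delta\sqrt{\ell\mu(E)}/t+\ell\delta^2/t^2\big)\tag{4.5}$$

for all $E=A$ and $E=A\triangle B$ with $A,B\in\mathcal C$. Fix such a sample. We shall show that the posterior error probability $\Pi$ of any estimate satisfies $T_n\preceq\Pi$. Averaging over samples will then finish the proof.

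Let $G$ be centered Gaussian, with the covariance of the indicators $(1_A)_{A\in\mathcal C}$ under $\bar\nu$. Every probability measure $\alpha$ satisfies

$$\begin{aligned}
\mathrm{Cov}_\alpha(1_A,1_B)&=\tfrac14-\tfrac12\alpha(A\triangle B)-(\alpha(A)-\tfrac12)(\alpha(B)-\tfrac12),\\
\mathrm{Var}_\alpha(1_A+1_B)&\le1-\alpha(A\triangle B),\\
\Big|\int(1_A-\tfrac12)(1_B-\tfrac12)(1_{B'}-\tfrac12)\,d\alpha\Big|&\le|\alpha(B')-\tfrac12|+\alpha(A\triangle B).
\end{aligned}\tag{4.6}$$

By (4.5), the bounds (4.2) hold for $\bar\nu$ too. For near pairs, $\mu(A\triangle B)\le\min(1,\ell^3/t^2)\le\ell^2/t$, and $\bar\nu(A\triangle B)$ differs from it by at most $C\delta\ell^2/t^2$. For far pairs, $\bar\nu(A\triangle B)\ge\ell^3/(2t^2)$.

It follows from (4.6) that $G$ and the centered indicator vector under $\mu$ satisfy the hypotheses of Lemma 2. Apply that lemma to (4.3) with $c_A=t-2a$. Then apply Lemma 3 with $s^2=1/(C\ell)$. We obtain

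$$T_n\preceq P\{\max G_A>t-3a\}\preceq P\{\max G_A>t+3a\}.\tag{4.7}$$

**The posterior.** Given the sample, $\nu(\{x\})=\Gamma_x/\sum_y\Gamma_y$, where the $\Gamma_x$ are independent gamma variables of shapes $N\bar\nu(\{x\})$. Take a subfamily $\mathcal D\subseteq\mathcal C$ and numbers $c_A\in[t-\ell^2/t,\ 2t+\ell^2]$. For $A\in\mathcal D$, put

$$u_A=1_A-\bar\nu(A)-c_A/\sqrt N,\qquad W'_A=N^{-1/2}\sum_x(\Gamma_x-E\Gamma_x)\,u_A(x).$$

The event $\nu(A)>\bar\nu(A)+c_A/\sqrt N$ is exactly the event $W'_A>c_A$.

Split each $\Gamma_x$ into $n$ independent gamma variables of equal shape. This writes $W'$ as a normalized sum of $n$ copies of a centered vector $\xi'$ that has property 1, with

$$E\xi'_A\xi'_B=EG_AG_B+\frac{c_Ac_B}N,\qquad E\xi'_A\xi'_B\xi'_{B'}=2\sqrt{\frac nN}\int u_Au_Bu_{B'}\,d\bar\nu.$$

Since $|c_A|/\sqrt N\le3\ell^2\delta^2/t$, the relations (4.6) show that $G$ and $\xi'$ satisfy the hypotheses of Lemma 2. With thresholds $c_A+a$, it gives

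$$P\{\max_{\mathcal D}(G_A-c_A)>2a\}\preceq P\{\nu(A)>\bar\nu(A)+c_A/\sqrt N\text{ for some }A\in\mathcal D\},\tag{4.8}$$

where the right side is a posterior probability.

Now take any estimate. On the complements added to form $\mathcal C$, define it by $\hat\mu_n(A^c)=1-\hat\mu_n(A)$. Put

$$c_A=\sqrt N\,(\hat\mu_n(A)+\varepsilon-\bar\nu(A)).$$

An error occurs whenever $\nu(A)>\bar\nu(A)+c_A/\sqrt N$ for some $A\in\mathcal C$. Also $c_A+c_{A^c}=2\varepsilon\sqrt N\le2(t+a)$. Let $c=t-\ell^2/t$. There are two cases.

*Case 1: all $c_A\ge c$.* Then (4.8) applies with $\mathcal D=\mathcal C$. Since $G_{A^c}=-G_A$, the constraints $G_A\le c_A+2a$ describe a translate of a cube of half-width at most $t+3a$. Among the translates of a symmetric convex set, the centered one has the largest centered Gaussian measure (Anderson [3]). So the left side of (4.8) is at least $P\{\max G_A>t+3a\}$. By (4.7), $T_n\preceq\Pi$.

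*Case 2: some $c_A<c$.* Apply (4.8) to this set alone, with threshold $c$. This gives $P\{G_A>c+2a\}\preceq\Pi$.

If $t^2\le\ell^2/2$, then $c\le-\ell/\sqrt2$, and the Gaussian probability is at least $1-C/\ell$. If $t^2>\ell^2/2$, then $(c+2a)_+^2\le t^2-\ell^2/2+1$ and $\mathrm{Var}\,G_A\ge\frac14-C\ell/t^2$. In that case,

$$P\{G_A>c+2a\}\ge e^{-2t^2+\ell^2-C\ell}\ge T_n,$$

the last step by (1.1). Either way $T_n\preceq\Pi$, and Theorem 3 is proved. ∎

*Note.* Parts (a) and (b) of Theorem 3 leave a logarithmic gap around $\varepsilon=n^{-1/4}$. Above it, additivity can cost an exponential factor. For intervals and fixed $\varepsilon\le2/5$, for example, $S_n$ has exponent $J(\varepsilon)$, while $R_n=T_{n+1}$ has exponent $I(\varepsilon)$.
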